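Claude

*Autonomous unpublished manuscript*

Article

# The Price of Privacy in Distributed Non-Convex Optimization: Tight Oracle Complexity near a Regular Solution

**Abstract:** We determine how many oracle calls are needed to solve a separable problem with $m$ coupling equality and inequality constraints when the agents must learn nothing beyond the solution, up to $\delta$ in total variation. Communication and cryptography are free, but each agent sees the points at which its own functions are evaluated. Costs and constraints may be non-convex. We assume Lipschitz second derivatives, a start close to a Karush–Kuhn–Tucker point, an error bound, and nonsingular Hessians of the local Lagrange functions. We prove that: (i) for a fixed number of agents and fixed $m\ge2$, accuracy $\varepsilon$ takes $\Theta(\delta^{-(m-1)/2}+\log\log(1/\varepsilon))$ calls per agent, whereas Newton's method needs only the second term; (ii) for $m=1$ and $\varepsilon\le\delta$, the first term becomes $\log(1/\delta)$; and (iii) for large $m$, there is a distribution of well-conditioned convex problems on which every sufficiently accurate method with subexponentially many calls lets one agent reconstruct the Hessian of another, although this Hessian is independent of the solution. The upper bound is attained by a Newton-type method. On a $(t+1)$-connected network, it is private against any minority of $t$ agents who follow the protocol.

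**Keywords:** distributed optimization; non-convex optimization; Newton's method; privacy; oracle complexity

**MSC:** 68W15; 90C26; 90C60; 68P27

## 1. Introduction

Power systems, transport networks and supply chains are operated by participants who share resources but do not want to share their models. Such a model is often a simulator or a physical plant. It can be evaluated only at an explicitly given operating point, and one evaluation costs far more than a message.

Khamisov, Khamisov, Ganchev and Semenkin [1] study this regime for non-convex problems with coupling constraints. Their reformulation lets the agents run Newton's method with the centralized number of oracle calls, without transmitting decision variables, costs or constraint functions. This suggests that privacy is free when only oracle calls are counted.

However, data that are not transmitted can still be inferred. The next point at which an agent evaluates its model depends on the data of the other agents. Encryption cannot hide this point, because the agent needs it to call its oracle. The question is whether some other choice of points can be both efficient and private. We show that privacy has a large unavoidable cost, and we find this cost up to a constant factor near a regular solution.

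### 1.1. Related Work

Decentralized Newton-type methods for non-convex problems with coupling constraints are given in [1,2]. Lu and Zhu [3] encrypt a projected gradient method and observe that inference from the iterates remains a separate issue. They give conditions under which this particular method resists such inference for a class of quadratic functions. The works [4,5] quantify the leakage caused by the output of a computation. We allow that leakage and bound what every method must leak in addition.

Secure multiparty computation [6] removes the additional leakage when the functions are available as circuits. Rosulek [7] proved that black-box access does not suffice for some cryptographic tasks. Feigenbaum et al. [8] showed that an approximate answer can reveal more than the exact one. Aggarwal, Mishra and Pinkas [9] used the fact that the steps of a bisection can be simulated from its result. Oracle complexity has also been studied for two different privacy goals: hiding the optimum from an observer of the queries [10], and differential privacy of a data set [11]. We are not aware of earlier oracle lower bounds for optimization that reveals only its solution.

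Several of our tools are known. Hidden local perturbations and the $\log\log(1/\varepsilon)$ lower bound come from [12,13]. Rounding to a randomly shifted grid is used in [14,15], querying along separating hyperplanes in [16], and reconstruction as evidence of non-privacy in [17].

### 1.2. Contribution

Let $T^*(\varepsilon,\delta)$ be the least number of oracle calls per agent that gives accuracy $\varepsilon$ with leakage at most $\delta$. We fix the number of agents, the number $m$ of constraints, and the constants in the local regularity assumptions (A1)–(A4) of Section 2. The results are as follows.

1. For a sufficiently close start and small $\varepsilon,\delta$,
$$
T^*(\varepsilon,\delta)\asymp
\begin{cases}
\delta^{-(m-1)/2}+\log\log(1/\varepsilon), & m\ge2,\\[2pt]
\log(1/\delta)+\log\log(1/\varepsilon), & m=1,\ \varepsilon\le\delta .
\end{cases}\tag{1}
$$
The lower bound holds even with a trusted mediator. The upper bound does not depend on the dimensions of the local variables.
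2. In the worst case, a small constant leakage already requires exponentially many calls in $m$. With fewer calls and a small constant accuracy, a single attack works against all methods and recovers $\Omega(m)$ secret bits.
3. Formula (1) also holds for smooth strongly convex problems with affine constraints of full rank, from any start at bounded distance.

### 1.3. Paper Organization

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the reconstruction attack. Section 5 constructs a multiplier estimate for the general problem. Section 6 presents the private Newton method and proves (1). Section 7 implements the method on a network, and Section 8 concludes.

### 1.4. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and higher derivatives. The closed ball with center $z$ and radius $\rho$ is $B(z,\rho)$. The Jacobian of $\varphi$ is $J\varphi$, the projection onto $\Lambda$ is $\Pi_\Lambda$, and total variation distance is $d_{\rm TV}$. Logarithms without a stated base are binary. We write $a\asymp b$ if $a/b$ lies between two positive constants.

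## 2. Problem Statement

Consider $N\ge2$ agents and the problem
$$
\min_x\ \sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N g^i(x^i)=0,\qquad \sum_{i=1}^N h^i(x^i)\le0, \tag{2}
$$
where $x^i\in\mathbb R^{n_i}$. There are $\tilde m$ equalities and $\hat m$ inequalities, and $m=\tilde m+\hat m\ge1$. Put $\varphi^i=(g^i,h^i)$, $\Lambda=\mathbb R^{\tilde m}\times\mathbb R_+^{\hat m}$, and
$$
V^i(x^i,\lambda)=f^i(x^i)+\lambda^\top\varphi^i(x^i),\qquad R(\lambda,e)=\|\lambda-\Pi_\Lambda(\lambda+e)\|.
$$
The Karush–Kuhn–Tucker (KKT) conditions are $\nabla_xV^i(x^i,\lambda)=0$ for all $i$ and $R(\lambda,\sum_i\varphi^i(x^i))=0$.

Let $M\ge10$ and $0<r\le1$. A member of the class $\mathcal P=\mathcal P(N,m,M,r)$ is a problem (2) with a starting point $(x^0,\lambda^0)$ and a KKT point $(x^*,\lambda^*)$, called its *solution*. The starting point and the dimensions are public. Let $\Omega$ be the set where $\|x^i-x^{i,*}\|\le1/M$ for all $i$ and $\|\lambda-\lambda^*\|\le1/M$. We require the following for all $i$.

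**(A1)** On $\Omega$, the norms of $\varphi^i$, $J\varphi^i$ and $\nabla^2\varphi^i$ are at most $M$, and $\nabla^2f^i$ and $\nabla^2\varphi^i$ are $M$-Lipschitz. Also, $\|\lambda^*\|\le M$.

**(A2)** The matrix $H_i=\nabla_x^2V^i(x^{i,*},\lambda^*)$ is nonsingular, and $\|H_i^{-1}\|\le M$.

**(A3)** On $\Omega$,
$$
\|x^i-x^{i,*}\|+\|\lambda-\lambda^*\|\le M\Big(\sum_j\|\nabla_xV^j(x^j,\lambda)\|+R\big(\lambda,\textstyle\sum_j\varphi^j(x^j)\big)\Big).
$$

**(A4)** $\|x^{i,0}-x^{i,*}\|\le r$ and $\|\lambda^0-\lambda^*\|\le r$.

The error bound (A3) holds for some $M$ under the linear independence constraint qualification and the second-order sufficient condition [18,19]. Thus, only (A2) is added to the hypotheses of the local convergence result in [1]. The matrices $H_i$ need not be positive definite.

The functions of agent $i$ are accessible only through its *oracle*. Given a query point $x^i$, the oracle returns the values and the first two derivatives of $f^i$ and $\varphi^i$. The agent sees its own query points and the answers.

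A *method* is any randomized protocol that ends with an output $\hat x^i$ for each agent. It may use unlimited computation, real-valued messages and a trusted mediator. Its *cost* is the largest number of calls of one oracle in any run. It is *$\varepsilon$-accurate* if, on every problem in the class, $\max_i\|\hat x^i-x^{i,*}\|\le\varepsilon$ with probability at least $2/3$. The *view* of a set of agents consists of their random choices, messages, queries, answers and outputs.

**Definition 1.** *A method is $\delta$-private if the following holds for every set $\mathcal C$ of agents. Whenever two problems have the same public data, the same functions for the agents in $\mathcal C$, and the same solution $(x^*,\lambda^*)$, the two views of $\mathcal C$ are within $\delta$ in total variation.*

This requirement is weak, since it allows the whole primal-dual solution to be revealed. We prove the lower bounds under it. Our method meets a stronger requirement, in which only $\lambda^*$ may be revealed. The least cost of an $\varepsilon$-accurate $\delta$-private method on $\mathcal P$ is denoted by $T^*(\varepsilon,\delta)$.

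## 3. Lower Bounds for Problems with Equality Constraints

For the lower bounds, a simple subclass suffices. Let $f_0(u)=\|u\|^2/2$ on $\mathbb R^m$, and consider
$$
\min\ f^1(x^1)+\tfrac12(x^2)^\top Dx^2-p^\top x^2\quad\text{subject to}\quad x^1-x^2=0. \tag{3}
$$
Here $f^1=f_0+\beta$, where $\beta$ is smooth with $\|\nabla^2\beta\|\le1/2$ and $\|\nabla^3\beta\|\le1/2$. The matrix $D$ is diagonal with entries in $\{1,3\}$. Any further agents have $f^i=f_0$ and $\varphi^i=0$. The start is the origin. The solution is determined by
$$
x^{1,*}=x^{2,*}=y,\qquad \nabla f^1(y)+Dy=p,\qquad \lambda^*=-\nabla f^1(y). \tag{4}
$$
Let $\mathcal H(r)$ be the set of these problems with $\|y\|\le r$ and $\|\lambda^*\|\le r$.

We have $\mathcal H(r)\subset\mathcal P$. Only (A3) needs checking. Let $e$ be the residual in its parentheses. The map $\nabla f^1+D$ is $3/2$-strongly monotone, and $\|\nabla f^1(x^1)+Dx^1-p\|\le3e$. Hence, $\|x^1-y\|\le2e$, $\|x^2-y\|\le3e$ and $\|\lambda-\lambda^*\|\le4e$.

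Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define the *bump*
$$
\beta_{z,b,\rho}(u)=\chi\big(\|u-z\|^2/\rho^2\big)\,b^\top(u-z).
$$
It vanishes outside $B(z,\rho)$ and is affine with gradient $b$ on $B(z,\rho/2)$. By scaling, its second and third derivatives have norms at most $C_0\|b\|/\rho$ and $C_0\|b\|/\rho^2$, where $C_0\ge1$ does not depend on $m$. Put $\kappa=1/(2C_0)$. The bump is admissible in (3) if $\rho\le1$ and $\|b\|\le\kappa\rho^2$.

Write $\mathcal I(f,a,y)$ for problem (3) with $f^1=f$, $D=aI$ and solution $y$. Thus, $p=\nabla f(y)+ay$.

**Example 1.** Apply Newton's method to $\mathcal I(f_0+\beta_{z,b,\rho},a,z)$ with $\|z\|>\rho$ and $b\ne0$. The bump is invisible at the origin, so the first iterate is $q=z+b/(1+a)$. The second iterate is $z$. Agent 1 obtains $b=\nabla f^1(q)-q$ and then reads the curvature $a$ of agent 2 from $q-z$. The solution does not depend on $a$.

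We now show that a leak of this kind is costly to avoid. Fix a method that calls oracle 1 at most $T$ times. Its *trace* is the sequence $X=(q_1,\dots,q_T,\hat x^1)$ of the queries and the output of agent 1, with blanks for unused queries. For a set $U$, let $X|U$ be the trace cut off just after its first query in $U$. If there is no such query, then $X|U=X$.

Let $X_u$ be the trace on $\mathcal I(f_0,1,u)$. Let $U(u,v)$ be the closed $2\rho$-neighborhood of the segment $[u,v]$.

**Lemma 1.** *Let the method be $\delta$-private on $\mathcal H(r)$, let $0<\rho\le r/4$, and let $u,v\in B(0,r/4)$. For $U=U(u,v)$,*
$$
d_{\rm TV}\big(X_u|U,\ X_v|U\big)\le2\delta\left\lceil\frac{4\|u-v\|}{\kappa\rho^2}\right\rceil .
$$

**Proof.** Divide the segment into pieces of length at most $\kappa\rho^2/4$. It suffices to prove the bound $2\delta$, with the same $U$, for the endpoints $u',v'$ of one piece. Put
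$$
b=4(u'-v'),\qquad z=u'-b/2,\qquad f=f_0+\beta_{z,b,\rho}.
$$
Then $u'=z+b/2$, $v'=z+b/4$ and $B(z,\rho)\subset U$. Consider the following five problems of $\mathcal H(r)$:
$$
\mathcal I(f_0,1,u'),\quad \mathcal I(f,1,z),\quad \mathcal I(f,3,z),\quad \mathcal I(f_0,3,v'),\quad \mathcal I(f_0,1,v').
$$
The first two have the same $D$ and the same $p=2z+b$, so they differ only in $f^1$ on $B(z,\rho)$. With the same random choices, the two runs agree up to and including the first query of agent 1 in this ball. Hence, their cut-off traces have the same law. The same holds for the third and fourth problems, for which $p=4z+b$.

The second and third problems have the same $f^1$ and the same solution, and so do the fourth and fifth. By privacy, each of these two transitions changes the law by at most $\delta$. □

Thus, inserting a bump at one curvature and removing it at another moves the solution, and agent 1 hardly notices unless it queries nearby.

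**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le c_0r$ and $\varepsilon\le r/80$. Let a method be $\varepsilon$-accurate and $\delta$-private on $\mathcal H(r)$, with at most $T$ calls of oracle 1.*

1. *If $m\ge2$, then*
$$
T\ge\frac1{360}\Big(\frac{c_0r}{\delta}\Big)^{(m-1)/2}. \tag{5}
$$
*For $\varepsilon\le\delta r$, this holds even if privacy is required only of the query points of agent 1, and not of its output.*
2. *If $m=1$ and $\varepsilon\le\delta$, then $T\ge\frac12\log_7(c_0r/\delta)$.*

**Proof.** Put $c_0=\kappa/69120$ and $\rho^2=120\,\delta r/\kappa$. Then
$$
24\rho/r=\sqrt{\delta/(c_0r)}\le1,
$$
and the bound in Lemma 1 is at most $1/30+2\delta\le1/20$.

1\. Suppose that (5) fails. Draw $u,v,w$ independently and uniformly from $B(0,r/4)$. We first bound the probability that a fixed point $q$ lies in $U(u,v)$.

Let $J=\lceil r/(4\rho)\rceil$. If $q\in U(u,v)$, then $q$ is within $3\rho$ of $(1-j/J)u+(j/J)v$ for some $j\in\{0,\dots,J\}$. One of the two coefficients is at least $1/2$. Given the other point, the point with this coefficient is confined to a ball of radius $6\rho$. Since $J+1\le3r/(4\rho)$,
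$$
\mathbb P\big(q\in U(u,v)\big)\le(J+1)(24\rho/r)^m\le18\,(24\rho/r)^{m-1}. \tag{6}
$$

For a given triple, let $\pi_1$ be the probability that $X_w$ has a query in $U(u,v)$. Let $\pi_2$ be the probability that $X_u$ has a query in $U(v,w)$. The law of $X_w$ does not depend on $(u,v)$, and the law of $X_u$ does not depend on $(v,w)$. By (6) and the failure of (5), the means of $\pi_1$ and $\pi_2$ are at most $1/20$. Also,
$$
\mathbb P(\|u-w\|\le2\varepsilon)\le(8\varepsilon/r)^m\le1/10.
$$
The sum of $\pi_1$, $\pi_2$ and the indicator of this event has mean at most $1/5$. We can therefore fix a triple with
$$
\pi_1+\pi_2\le1/5,\qquad \|u-w\|>2\varepsilon .
$$

By Lemma 1, $X_u$ and $X_v$ can be coupled so that they agree after cutting off at $U(u,v)$, except with probability $1/20$. Couple $X_v$ and $X_w$ in the same way for $U(v,w)$, and glue the two couplings along $X_v$. With probability at least $7/10$, both agreements hold, $X_w$ has no query in $U(u,v)$, and $X_u$ has no query in $U(v,w)$. Call this event $G$.

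On $G$, the trace $X_v$ has no query in $U(u,v)\cup U(v,w)$. Indeed, by the two agreements, its first such query would belong to both $X_u$ and $X_w$. As a query of $X_w$, it cannot lie in $U(u,v)$. As a query of $X_u$, it cannot lie in $U(v,w)$.

Consequently, nothing is cut off, and $X_u=X_v=X_w$ on $G$. The outputs for $u$ and $w$ are both accurate with probability at least $1/3$, so this event intersects $G$. This contradicts $\|u-w\|>2\varepsilon$.

If only the queries are private, apply Lemma 1 and the same argument to traces without outputs. With probability at least $7/10$, the trace $X_u$ then has no query in $B(u,2\rho)$. Take $\|b\|=\kappa\rho^2$ and $z=u-b/2$. On this event, the runs on $\mathcal I(f_0,1,u)$ and $\mathcal I(f_0+\beta_{z,b,\rho},1,z)$ with the same random choices coincide. Both are accurate with probability at least $1/3$. This is impossible, because $\|u-z\|=60\,\delta r>2\varepsilon$.

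2\. Let $J=\lfloor r/(4\rho)\rfloor$ and $y_j=j\rho$ for $0\le j\le J$. Put $U_j=U(y_j,y_{j+1})$. Gluing the couplings from Lemma 1, we obtain $X_{y_j}|U_j=X_{y_{j+1}}|U_j$ for all $j<J$, except with probability $10J\delta/(\kappa\rho)\le1/20$. Work on the event that all these equalities hold.

Call the pair $(j,j+1)$ *cut at time $t$* if one of the first $t$ queries of $X_{y_j}$ lies in $U_j$. The cut pairs divide the indices into blocks. All traces in a block share their first $t+1$ entries. A point lies in at most six of the sets $U_j$, so the next query splits each block into at most seven.

At time $T$, there are at most $7^T$ blocks, each with one output. Since $\rho>2\varepsilon$, at most $7^T$ of the $J+1$ runs are accurate. Taking expectations gives
$$
7^T\ge\Big(\frac23-\frac1{20}\Big)(J+1)\ge\frac r{8\rho}\ge\sqrt{c_0r/\delta}. \qquad\square
$$

In particular, for $m\ge2$ and $\varepsilon\le r/80$, no $\varepsilon$-accurate method of finite cost is $0$-private. The leakage $\delta=c_0r/4$, which does not depend on $m$, requires at least $2^{m-1}/360$ calls.

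The second term of (1) is needed even without privacy. Bounds of this type are classical [12,13]. We include a proof for our class.

**Lemma 2.** *Let $\rho_1=\kappa r/20$ and $0<\varepsilon<1$. Every $\varepsilon$-accurate method on $\mathcal H(r)$ has $T+1\ge\log_3(\log\varepsilon/\log\rho_1)$.*

**Proof.** Put $\rho_{j+1}=\rho_j^3$. Draw independent vectors $b_j$ uniformly from the segment $[-\kappa\rho_j^2,\kappa\rho_j^2]$ of the first coordinate axis. Define
$$
z_1=0,\qquad z_{j+1}=z_j-b_j/2,\qquad f_j=f_{j-1}+\beta_{z_j,b_j,\rho_j},\qquad B_j=B(z_j,\rho_j).
$$
Since $B_{j+1}\subset B(z_j,\rho_j/2)$, the bumps are non-affine on disjoint sets. Problem (3) with $f^1=f_j$, $D=I$ and $p=0$ therefore belongs to $\mathcal H(r)$. Its solution is $z_{j+1}$.

Use the same random choices of the method in all runs. Let $q_j$ be entry $j$ of the trace for $f_{j-1}$, where $1\le j\le T+1$. The pair $(q_j,z_j)$ is independent of $b_j$, so $\mathbb P(q_j\in B_{j+1})\le2\rho_j/\kappa$. These probabilities sum to at most $1/5$.

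Suppose that none of these events occurs. For $k\ge j$, we have $f_k=f_j$ outside $B_{j+1}$. Induction on $j$ shows that the trace for each $f_k$ with $k\ge j-1$ begins with $q_1,\dots,q_j$. The output for $f_{T+1}$ thus lies outside $B_{T+2}$. Accuracy requires $\varepsilon>\rho_{T+2}=\rho_1^{3^{T+1}}$. □

## 4. Reconstruction of Private Data

Theorem 1 shows that a fast method leaks something. When there are many constraints, the leak can be complete. Call a set $\mathcal D$ of diagonal matrices with entries in $\{1,3\}$ *separated* if any two of them differ in at least $m/4$ entries. A greedy choice gives separated sets of size at least $e^{m/8}$.

**Theorem 2.** *For every $r\in(0,1]$, there is $\gamma>0$ such that the following holds for all large $m$. For every nonempty separated set $\mathcal D$ with $|\mathcal D|\le e^{\gamma m}$, there is a distribution on $\mathcal H(r)$ with two properties.*

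1. *The Hessian $D$ of agent 2 is uniform on $\mathcal D$ and independent of $(f^1,x^*,\lambda^*)$.*
2. *Agent 1 can compute a matrix $\hat D$ from its view and one more oracle call, by a rule that does not depend on the method. For every method with at most $e^{\gamma m}$ calls of oracle 1,*
$$
\mathbb P\big(\|\hat x^1-x^{1,*}\|\le\gamma\ \text{ and }\ \hat D\ne D\big)\le e^{-\gamma m}.
$$

**Proof.** Put
$$
\rho=\frac r{4096},\quad \sigma=\frac{\kappa\rho^2}2,\quad \tau=\frac r4,\quad c_1=\frac{2\sigma^2}{(512\rho)^2},\quad \gamma=\min\Big\{\frac{c_1}4,\frac\sigma{100}\Big\}.
$$
Independently draw a uniform $D\in\mathcal D$ and Gaussian vectors $z\sim\mathcal N(0,\tau^2I/m)$ and $b\sim\mathcal N(0,\sigma^2I/m)$. The event $\Gamma=\{\|z\|\le2\tau,\ \|b\|\le2\sigma\}$ has probability at least $1/2$ by Markov's inequality. Our distribution is that of problem (3) with
$$
f^1=f_0+\beta_{z,b,\rho},\qquad p=(I+D)z+b,
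$$
conditioned on $\Gamma$. By (4), $x^{1,*}=x^{2,*}=z$ and $\lambda^*=-z-b$. This proves the first property.

Write $A_D=(I+D)^{-1}$. Agent 1 finds its first query $q$ whose answer differs from the answer for $f_0$. It computes $\hat b=\nabla f^1(\hat x^1)-\hat x^1$ and returns
$$
\hat D\in\arg\min_{D'\in\mathcal D}\ \|q-\hat x^1-A_{D'}\hat b\|. \tag{7}
$$
If there is no such query, it returns any matrix. When $\|\hat x^1-z\|\le\gamma$, we have $\hat b=b$.

We estimate probabilities before conditioning on $\Gamma$. Put $y=z+A_Db=A_Dp$. On $\Gamma$, we have $\|y\|\le r$. Whenever $\|y\|\le r$, run the method with the same random choices $\omega$ on the *reference problem*, in which $f^1$ is replaced by $f_0$. Its trace $(\tilde q_1,\dots,\tilde q_T,\tilde x)$ depends only on $(D,y,\omega)$.

Given $(D,y,\omega)$, the coordinates of $b$ are independent Gaussians with variances between $\sigma^2/(2m)$ and $\sigma^2/m$. The conditional mean is $\sigma^2A_D(\tau^2I+\sigma^2A_D^2)^{-1}y$. Its norm is at most $8\sigma^2/r$ when $\|y\|\le r$.

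For $D'\ne D$, put $\Delta=A_D-A_{D'}$. This diagonal matrix has at least $m/4$ entries equal to $\pm1/4$, and its other entries are zero. Within $\{\|y\|\le r\}$, we exclude three events.

- **The reference output is accurate:** $\|\tilde x-z\|\le\gamma$. The coordinates of $z=y-A_Db$ are conditionally independent with variances at least $\sigma^2/(32m)$. Multiplying the maximal density by the volume of the ball bounds the probability by $(32e\gamma^2/\sigma^2)^{m/2}\le e^{-m}$.
- **The signal is weak:** $\|\Delta b\|^2<\sigma^2/128$ for some $D'$. The chi-square estimate $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$ bounds the probability by $|\mathcal D|e^{-m/64}$.
- **A reference query is correlated with $b$:** $|(\tilde q_t-y)^\top\Delta b|\ge3\sigma^2/1024$ for some $D'$ and some $t$ with $\|\tilde q_t-y\|\le2\rho$. Conditionally, this inner product is Gaussian. Its mean is at most $\sigma^2/1024$ in absolute value, and its variance is at most $\rho^2\sigma^2/(4m)$. The probability is at most $2T|\mathcal D|e^{-c_1m}$.

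For large $m$, twice the sum of these bounds is at most $e^{-\gamma m}$. The factor two accounts for conditioning on $\Gamma$.

Now suppose that $\Gamma$ holds, none of the three events occurs, and $\|\hat x^1-z\|\le\gamma$. The real and reference outputs differ, so the query $q$ exists. It is also a reference query, and it lies in $B(z,\rho)$. Hence, $\|q-y\|\le2\rho$. The squared objective of (7) at $D'\ne D$ exceeds its value at $D$ by
$$
\|\Delta b\|^2+2(z-\hat x^1)^\top\Delta b+2(q-y)^\top\Delta b>\frac34\|\Delta b\|^2-\frac{3\sigma^2}{512}\ge0,
$$
where we used $2\gamma\le\|\Delta b\|/4$. Therefore, $\hat D=D$. □

For $\mathcal D=\{I,3I\}$, rule (7) compares just two norms. The leak can thus be exploited by a computationally bounded agent as well.

## 5. Multiplier Estimates for Equality and Inequality Constraints

We return to the full class $\mathcal P$. From now on, $C$, $C_1$, $C_2$ and $\varrho$ denote positive constants that depend only on $N$, $m$ and $M$, with $C,C_1,C_2\ge1$. Define
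$$
S^i(x^i,\lambda)=J\varphi^i(x^i)\big(\nabla_x^2V^i(x^i,\lambda)\big)^{-1}J\varphi^i(x^i)^\top .
$$
The next lemma collects standard facts on how an agent responds to a given multiplier.

**Lemma 3.** *There are $\varrho$, $C$ and maps $\xi^i$ on $B(\lambda^*,\varrho)$ with $\nabla_xV^i(\xi^i(\lambda),\lambda)=0$ and $\xi^i(\lambda^*)=x^{i,*}$, such that the following statements hold.*

1. *Each $\xi^i$ is $C$-Lipschitz. A Newton step for $\nabla_xV^i(\cdot,\lambda)=0$ that starts at distance $e\le\varrho$ from $\xi^i(\lambda)$ ends at distance at most $e^{3/2}$.*
2. *The map $E(\lambda)=\sum_i\varphi^i(\xi^i(\lambda))$ satisfies $\|\lambda-\lambda^*\|\le C\,R(\lambda,E(\lambda))$.*
3. *Let $w,\nu\in B(\lambda^*,\varrho)$ and $\|x^i-\xi^i(w)\|\le\eta\le\varrho$ for all $i$. Obtain $\varphi_w^i$ and $S_w^i$ by rounding the entries of $\varphi^i(x^i)$ and $S^i(x^i,w)$ to multiples of $\eta$. Then the affine model $\ell_w(\nu)=\sum_i\big(\varphi_w^i-S_w^i(\nu-w)\big)$ satisfies*
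$$
\|\ell_w(\nu)-E(\nu)\|\le C\big(\|\nu-w\|^2+\eta\big). \tag{8}
$$

**Proof.** By (A1), $\nabla_x^2V^i$ is Lipschitz on $\Omega$. On a neighborhood of the solution whose size depends only on $M$, it is within $1/(2M)$ of $H_i$. There, its inverse has norm at most $2M$, and $S^i$ is bounded and Lipschitz.

On this neighborhood, the map $x^i\mapsto x^i-H_i^{-1}\nabla_xV^i(x^i,\lambda)$ is a $1/2$-contraction. It moves $x^{i,*}$ by at most $M^2\|\lambda-\lambda^*\|$. For small $\varrho$, it has a fixed point $\xi^i(\lambda)$. Implicit differentiation gives
$$
J\xi^i=-(\nabla_x^2V^i)^{-1}(J\varphi^i)^\top,\qquad JE(\lambda)=-\sum_iS^i(\xi^i(\lambda),\lambda).
$$
Thus, $\xi^i$ and $JE$ are Lipschitz. The usual Newton estimate gives the new error $Ce^2$, which is at most $e^{3/2}$ for small $\varrho$. Statement 2 is (A3) at the point $(\xi(\lambda),\lambda)$. Statement 3 follows from Taylor's formula, because the coefficients of $\ell_w$ are within $O(\eta)$ of $E(w)$ and $JE(w)$. □

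Let $Q\subset B(\lambda^*,\varrho)$ be a compact set containing $\lambda^*$. Suppose that the models $\ell_w$ are available at a finite set $W\subset Q$ of *nodes*. Define the estimate $\hat\nu$, with a fixed rule for ties, by
$$
(\hat w,\hat\nu)\in\arg\min_{w\in W,\ \nu\in Q}\Psi(w,\nu),\qquad \Psi(w,\nu)=R(\nu,\ell_w(\nu))+\|\nu-w\|^2. \tag{9}
$$

**Lemma 4.** *The estimate satisfies $\|\hat\nu-\lambda^*\|=O\big(\operatorname{dist}(\lambda^*,W)^2+\eta\big)$, with a constant depending only on $N$, $m$ and $M$.*

**Proof.** The function $R$ is $1$-Lipschitz in its second argument, and $R(\lambda^*,E(\lambda^*))=0$. Evaluate $\Psi$ at $\lambda^*$ and its nearest node. By (8),
$$
\Psi(\hat w,\hat\nu)\le(C+1)\operatorname{dist}(\lambda^*,W)^2+C\eta .
$$
By (8) again, $R(\hat\nu,E(\hat\nu))\le C\Psi(\hat w,\hat\nu)+C\eta$. Statement 2 of Lemma 3 completes the proof. □

## 6. A Private Newton's Method

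The error of $\hat\nu$ depends on private data, so $\hat\nu$ cannot be announced. Instead, we announce its cell in a randomly shifted grid. If $\lambda^*$ lies in the same cell, the announcement depends only on $\lambda^*$ and the grid.

To make this likely, it suffices to place nodes on the cell boundaries. If $\lambda^*$ is at a small distance $d$ from a boundary, Lemma 4 gives an error of order $d^2+\eta$. This is less than $d$ unless $d=O(\eta)$. The boundaries have dimension $m-1$, which explains the exponent in (1).

Fix $\theta\in(0,1/2)$ and put $s_0=r$. Stage $k$ has one of two types:
$$
\begin{aligned}
&\text{wall stage, if } s_k>\theta^2: && s_{k+1}=s_k/2, && \eta_k=\theta s_k^{3/2};\\
&\text{Newton stage, if } s_k\le\theta^2: && s_{k+1}=s_k^{3/2}, && \eta_k=s_k^2 .
\end{aligned}
$$
For $r\le1/16$, both types satisfy $\eta_k\le s_k^2$ and $s_{k+1}\ge s_k^{3/2}$. Comparing the two parts of the sum with geometric series gives
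$$
\sum_k\eta_k/s_{k+1}\le7\theta+2\theta=9\theta. \tag{10}
$$

At stage $k$, a shift $\zeta_k$ is drawn uniformly from $[0,s_{k+1})^m$. The *walls* are the axis-parallel hyperplanes through the points of $\zeta_k+s_{k+1}\mathbb Z^m$. They divide the space into half-open cubic *cells*. Let
$$
Q_k=\{\nu:\|\nu-\lambda^k\|_\infty\le2s_k\}.
$$
In a Newton stage, $W_k=\{\lambda^k\}$. In a wall stage, at most $9m$ walls meet $Q_k$. On the part of each wall inside $Q_k$, take a regular grid with spacing at most $\sqrt{\eta_k}$ and at most $(6s_k/\sqrt{\eta_k})^{m-1}$ nodes. Then $W_k$ is the union of these grids. Finally, put $C_1=1+C\sqrt m$, with $C$ from Lemma 3.

---

**Algorithm 1** Private Newton's method

**Input:** the oracles, $(x^0,\lambda^0)$, $r$, $\theta$, $\varepsilon$.

**Output:** $\hat x^i$ for each agent $i$.

**Algorithm steps:**

**Step 1.** Set $k=0$.

**Step 2.** If $C_1s_k\le\varepsilon$, then stop with $\hat x^i=x^{i,k}$.

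**Step 3.** Draw and announce $\zeta_k$. This determines $W_k$.

**Step 4.** For every $w\in W_k$, agent $i$ uses Newton steps to find a point within $\eta_k$ of $\xi^i(w)$. It gives the rounded values $\varphi_w^i$ and $S_w^i$ to the mediator.

**Step 5.** The mediator computes $\hat\nu_k$ by (9) with $W_k$ and $Q_k$. It announces only the center $\lambda^{k+1}$ of the cell containing $\hat\nu_k$.

**Step 6.** Agent $i$ obtains $x^{i,k+1}$ from $x^{i,k}$ by four Newton steps for $\nabla_xV^i(\cdot,\lambda^{k+1})=0$.

**Step 7.** Increase $k$ by one and return to Step 2.

---

The numbers of Newton steps in Step 4 are specified in the next proof. They depend only on public parameters.

**Theorem 3.** *There is $r_0=r_0(N,m,M)>0$ such that, for $r\le r_0$, $0<\varepsilon\le1/4$ and $0<\delta\le1/2$, Algorithm 1 with a suitable $\theta$ has the following properties on $\mathcal P$.*

1. *In every run, $\|\hat x^i-x^{i,*}\|\le\varepsilon$ for all $i$.*
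2. *The view of any set of agents can be sampled, up to $\delta/2$ in total variation, from their own functions, the public data and $\lambda^*$. In particular, the method is $\delta$-private.*
3. *The cost is $O\big(\delta^{-(m-1)/2}+\log(1/\delta)+\log\log(1/\varepsilon)\big)$, with a constant depending only on $N$, $m$ and $M$.*

**Proof.** 1\. We prove by induction that
$$
\|\lambda^k-\lambda^*\|_\infty\le s_k,\qquad \|x^{i,k}-x^{i,*}\|\le C_1s_k. \tag{11}
$$
For $k=0$, this follows from (A4). Assume (11) at stage $k$. For small $r_0$, we have $\lambda^*\in Q_k\subset B(\lambda^*,\varrho)$. Moreover, for every $w\in Q_k$, the distance from $x^{i,k}$ to $\xi^i(w)$ is $O(s_k)$, and hence at most $s_k^{1/2}\le\varrho$.

By Lemma 3, $j$ Newton steps from $x^{i,k}$ leave an error of at most $s_k^{(3/2)^j/2}$. Let $j_k$ be the least $j$ for which this is at most $\eta_k$. The agent takes $j_k$ steps for the first node of each wall, or for the single node of a Newton stage.

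It visits the other nodes of a wall along a fixed path through adjacent grid points. The previous result is then a starting point with error at most $\eta_k+C\sqrt{\eta_k}\le\eta_k^{1/4}$. Four steps reduce this error to at most $\eta_k$. Thus, Step 4 is well defined.

Let $d_k\le s_{k+1}/2$ be the distance from $\lambda^*$ to the walls. In a wall stage, the nearest wall point lies in $Q_k$, so $\operatorname{dist}(\lambda^*,W_k)\le d_k+\sqrt{m\eta_k}$. In a Newton stage, $\operatorname{dist}(\lambda^*,W_k)\le\sqrt{m\eta_k}$ by (11). In both cases, Lemma 4 gives
$$
\|\hat\nu_k-\lambda^*\|\le C_2(d_k^2+\eta_k). \tag{12}
$$
For small $r_0$, the right-hand side is at most $2C_2s_k^2\le s_{k+1}/2$. Rounding to the center of the cell adds at most $s_{k+1}/2$ in each coordinate. This proves the first inequality of (11) for $k+1$, and also that $\lambda^{k+1}\in Q_k$.

Step 6 ends within $s_k^2\le s_{k+1}$ of $\xi^i(\lambda^{k+1})$. The Lipschitz bound for $\xi^i$ gives the second inequality of (11). Statement 1 now follows from the stopping rule.

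2\. The view of any set of agents is a function of their own data and the public sequence $Z=(\zeta_k,\lambda^{k+1})_k$. Define $Z^*$ with the same shifts, but with $\lambda^{k+1}$ replaced by the center of the cell containing $\lambda^*$. The law of $Z^*$ depends only on $\lambda^*$ and the public data.

For small $r_0$, we have $C_2d_k^2\le d_k/2$. If $d_k>2C_2\eta_k$, then (12) gives $\|\hat\nu_k-\lambda^*\|<d_k$, so the two points lie in the same cell. Since the shift is uniform, $\mathbb P(d_k\le a)\le2ma/s_{k+1}$ for every $a>0$. By (10),
$$
\mathbb P(Z\ne Z^*)\le4mC_2\sum_k\frac{\eta_k}{s_{k+1}}\le36\,mC_2\theta .
$$
Choose $\theta=\delta/(72mC_2)$. To sample the view, draw $Z^*$ and perform the agents' own steps on it.

3\. There are $O(\log\log(1/\varepsilon))$ Newton stages, each with $O(1)$ calls per agent.

Put $L=2\log(1/\theta)$. In a wall stage, $k+1\le\log(1/s_k)\le L$, and
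$$
\frac{\log(1/\eta_k)}{\log(1/s_k)}\le\frac32+\frac L{2(k+1)} .
$$
Hence, $j_k=O\big(1+\log\frac L{k+1}\big)$. Since $\sum_{1\le j\le L}\ln(L/j)\le L$, the first nodes of all walls cost $O(L)$ calls in total.

Each remaining node and each execution of Step 6 costs $O(1)$ calls. In wall stage $k$, these calls number
$$
O\big((s_k/\sqrt{\eta_k})^{m-1}\big)=O\big(\theta^{-(m-1)/2}s_k^{(m-1)/4}\big).
$$
The sum over the wall stages is $O(\theta^{-(m-1)/2})$ for $m\ge2$ and $O(L)$ for $m=1$. □

**Corollary 1.** *Fix $N\ge2$, $m\ge1$, $M\ge10$ and $0<r\le r_0(N,m,M)$. Then (1) holds on $\mathcal P$ for all sufficiently small $\varepsilon,\delta>0$, with constants depending only on $N$, $m$, $M$ and $r$.*

**Proof.** Theorem 3 gives the upper bound. Since $\mathcal H(r)\subset\mathcal P$, Theorem 1 and Lemma 2 bound $T^*$ from below by a multiple of each of the two terms. □

For convex problems, the start need not be close to the solution.

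**Corollary 2.** *Consider the problems with affine constraints and $\sum_iJ\varphi^i(J\varphi^i)^\top\succeq I/M$ whose cost Hessians are $M$-Lipschitz and lie between $I/M$ and $MI$ everywhere. Assume (A1), and assume (A4) with $M$ in place of $r$. Then (1) holds on this class for small $\varepsilon,\delta$, with constants depending only on $N$, $m$ and $M$.*

**Proof.** The class contains $\mathcal H(1)$, which gives the lower bound.

For the upper bound, note that $\xi^i(\lambda)=\arg\min V^i(\cdot,\lambda)$ is defined for all $\lambda$, and $JE$ is globally Lipschitz. The map $-E$ is Lipschitz and strongly monotone. For such a map, the bound $\|\lambda-\lambda^*\|\le C\,R(\lambda,E(\lambda))$ holds for all $\lambda$ ([20], Theorem 2.3.3). Therefore, Lemmas 3 and 4 hold on the whole cube $\|\lambda-\lambda^0\|_\infty\le M+1$.

Run one preliminary wall stage on this cube, with a small constant cell side $r$ and $\eta=\theta r^2$. There are $O(1)$ walls. The first node of each wall takes $O(\log(1/\theta))$ gradient steps, and the other nodes are treated as before. The cost is $O(\theta^{-(m-1)/2}+\log(1/\theta))$.

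By (12), the announced center is always within $r$ of $\lambda^*$ in each coordinate. Its cell contains $\lambda^*$ except with probability $O(\theta)$. A fixed number of gradient steps at this multiplier establishes (11) with $s_0=r$. The proof of Theorem 3 now applies, after $\theta$ is decreased by a constant factor. □

**Example 2.** Let $N=2$ and $m=\tilde m=1$, with $f^1(u)=-u^2$, $f^2(v)=2v^2$, $g^1(u)=\sin u$ and $g^2(v)=-v$. The origin is a strict local minimizer with $\lambda^*=0$, $H_1=-2$ and $H_2=4$. The constraint is nonlinear, and the Lagrange function is not even locally convex. Nevertheless, (A1)–(A3) hold for some $M$. From a close start, Algorithm 1 needs $O(\log(1/\delta)+\log\log(1/\varepsilon))$ calls.

## 7. Application to Networks without a Mediator

The lower bounds allow a mediator, so they hold on every network. For the upper bound, let the agents communicate synchronously over a graph, as in [1]. Each message is seen only by the two ends of its link. The agents follow the protocol, but some of them may pool their views.

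We use the following result of [6]. Suppose that $N$ agents have pairwise private channels and inputs from finite sets. Then they can compute any function of these inputs so that the view of any $t<N/2$ agents can be sampled exactly from their inputs and the output.

**Corollary 3.** *Let $t<N/2$, and let the graph be $(t+1)$-vertex-connected. Then Algorithm 1 can be run on this graph without a mediator. Theorem 3 remains valid, with its second statement restricted to sets of at most $t$ agents.*

**Proof.** Private channels are emulated as in [21]. A message is split into $t+1$ random additive shares over a finite field, and the shares are sent along internally disjoint paths. A set of $t$ other agents misses at least one share, so it learns nothing about the message.

Agent 1 draws and broadcasts the shifts. The only remaining joint computation is Step 5. Its private inputs are bounded and rounded, so they come from finite sets. Given the public values, its output is a function of these inputs. We compute it by the protocol of [6], which makes no oracle calls.

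The additional view of any $t$ agents can be sampled exactly, stage by stage, from their own functions and $Z$. Replacing $Z$ by $Z^*$ changes its law by at most $\delta/2$. □

## 8. Conclusions

When functions are available only through oracles, keeping them local does not keep them private. Near a regular solution with $m\ge2$ coupling constraints, limiting the leakage to $\delta$ adds $\Theta(\delta^{-(m-1)/2})$ oracle calls to the cost of Newton's method. This price does not grow with the accuracy, and neither communication nor cryptography can reduce its order. With one constraint, the price is at most logarithmic.

The upper bound uses the nonsingularity assumption (A2). Without it, the lower bounds remain valid, but we do not know whether they are attained. We have not optimized communication or the dependence of the constants on $N$ and $m$. Finally, the lower bounds do not cover agents that can evaluate their functions at encrypted points. They show that, with many constraints, an efficient private method needs either this ability or additional structure in the problem.
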